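\documentclass[a4paper,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pa}{\operatorname{pa}}

\begin{document}

\title{The Value and the Rate of Divergence of the Information Bottleneck Compression Term in Deterministic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
We study the mutual information $I(X;L)$ between the input and a representation of a deterministic deep neural network (DNN). Amjad and Geiger proved that it is infinite for almost all weights, for inputs with a suitably continuous component and two classes of strictly monotone activation functions. We remove both restrictions and compute how the quantity diverges. Our two main results hold for every input distribution, every feed-forward graph, all Borel activation functions, and almost all parameters. First, we identify $I(X;L)$ exactly. Second, we show that its quantized version equals the value of an optimization problem that assigns a precision to each neuron, up to an error logarithmic in the information itself. The order of this error is sharp. For common activation functions, including ReLU, the optimization becomes a multiscale minimum cut problem on the active neurons. As consequences, we obtain formulas for the information dimension of a representation and a condition under which injected noise leaves the information bottleneck functional infinite.
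\end{abstract}}
\maketitle

\section{Introduction}
The information bottleneck (IB) principle~\cite{TPB,TZ} rates a representation $L$ of features $X$ with class label $Y$ by the functional
\begin{equation}\label{eq:IB}
I(X;L)-\beta I(Y;L).
\end{equation}
The second term is bounded when there are finitely many classes. The first, the compression term, need not be. Amjad and Geiger~\cite[Th.~1]{AG} showed that $I(X;L)=\infty$ for almost all weights of a fully connected DNN under two assumptions. The distribution of $X$ must have an absolutely continuous component whose density is continuous on a compact set, and the activation function must be bi-Lipschitz or continuously differentiable with positive derivative.

These assumptions exclude features on a lower-dimensional manifold or a fractal, and they exclude ReLU and GELU networks. Moreover, the conclusion does not describe the quantity that experiments try to measure. There, $L$ is quantized or perturbed by noise~\cite{ST,Saxe,Goldfeld}, and one wants to know how the information grows as the resolution is refined.

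In this paper, we treat both questions without assumptions on the input distribution or, beyond measurability, on the activation functions. Theorem~\ref{thm:value} gives the value of $I(X;L)$ and contains~\cite[Th.~1]{AG}. Our main result, Theorem~\ref{thm:main}, determines the quantized compression term at each resolution up to a logarithmic error. Theorem~\ref{thm:cut} evaluates this formula for the activation functions used in practice. For example, let the features have local dimension $d_X$, and quantize the $i$-th layer $L_i$ of a fully connected ReLU network to $n$ binary places. For almost all parameters, the compression term, if finite, equals
\[
n\,\E\min\{d_X(X),r_1(X),\dots,r_i(X)\}+o(n),
\]
where $r_j(x)$ is the number of active neurons in layer $j$.

We define the optimization problem in Sec.~\ref{sec:schedule}, state the results in Sec.~\ref{sec:results}, and apply them to noisy networks in Sec.~\ref{sec:noise}. Earlier work is easier to compare once the statements are available, so we review it in Sec.~\ref{sec:related}. The proofs are in Secs.~\ref{sec:p1}--\ref{sec:p3}.

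\section{Setup and Preliminaries}
The feature vector $X$ has an arbitrary distribution $\mu$ on $\R^N$. A DNN is a finite directed acyclic graph with vertex set $V$, on which we fix a topological order. The vertices without parents are the \emph{inputs} $1,\dots,N$. The others form the set $U$ of \emph{neurons}. Neuron $v$ has parents $\pa(v)$ and a Borel activation function $\sigma_v\colon\R\to\R$. For $x\in\R^N$, put $a_j(x)=x_j$ at the inputs and
\[
z_v(x)=b_v+\sum_{u\in\pa(v)}w_{uv}a_u(x),\qquad a_v(x)=\sigma_v(z_v(x))
\]
at the neurons. The representation is $L=f(X)=(a_v(X))_{v\in O}$ for a nonempty set $O\subseteq U$. In a \emph{fully connected} DNN, $O$ is the $i$-th layer and we write $L=L_i$. ``Almost every'' parameter vector $\theta=(w,b)$ refers to Lebesgue measure; the exceptional set may depend on $\mu$.

A number $a$ is a \emph{plateau value} of $\sigma$ if $\sigma^{-1}(a)$ has positive Lebesgue measure. There are at most countably many such values. Neuron $v$ is \emph{active} at $x$ if $a_v(x)$ is not a plateau value of $\sigma_v$. For ReLU this means $z_v(x)>0$.

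Logarithms are binary. We define $H(S)=\E[-\log P_S(\{S\})]$, which is the usual entropy for a discrete random variable (RV) and is infinite otherwise. Let $[x]_n=\lfloor 2^nx\rfloor$, taken coordinate-wise, and
\[
\ell_n(x)=-\log\mu\{y:[f(y)]_n=[f(x)]_n\},\qquad
I_n=I(X;[L]_n)=H([L]_n)=\int\ell_n\,d\mu .
\]
Then $I_n$ increases to $I(X;L)=H(L)$. The information dimension~\cite{Renyi} of $L$ is $d(L)=\lim I_n/n$, if the limit exists. The local dimension of $X$ at $x$ is $d_X(x)=\lim_{k\to\infty}-k^{-1}\log\mu\{y:\|y-x\|_\infty\le2^{-k}\}$, if the limit exists.

\section{Describing Representations with Finite Precision}\label{sec:schedule}
One way to describe $L$ to $n$ binary places is to describe the inputs coarsely and then go through the DNN, supplying at each neuron the required digits that its parents do not yet determine. We now attach a cost to such a description.

An \emph{$n$-schedule} consists of nonnegative integers $(k_v)_{v\in V}$ and $(m_v)_{v\in U}$ such that
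\[
k_v\ge n\quad(v\in O),\qquad m_v\le k_u\quad(v\in U,\ u\in\pa(v)).
\]
Here $k_v$ is the precision with which $a_v$ is described, and $m_v$ is a precision with which $z_v$ is already known. The cost of the inputs is
\[
\iota(x;k)=-\log\mu\{y:|y_j-x_j|\le2^{-k_j},\ j=1,\dots,N\}.
\]
With $\Xi$ uniform on $[-1,1]$, the cost of neuron $v$ at the pre-activation $t$ is
\[
\gamma_v(t;m,k)=-\log\PP\big(|\sigma_v(t+2^{-m}\Xi)-\sigma_v(t)|\le2^{-k}\big).
\]
For the identity function this equals $(k-m)_+$, the number of missing digits. Both costs are nondecreasing in $k$, but $\gamma_v$ need not be monotone in $m$. The least total cost is
\begin{equation}\label{eq:phi}
\varphi_n(x)=\inf_{n\text{-schedules}}\Big\{\iota(x;k)+\sum_{v\in U}\gamma_v\big(z_v(x);m_v,k_v\big)\Big\}.
\end{equation}
Each term involves either $\mu$ alone or a single scalar activation function. The parameters enter only through one forward pass at $x$. In contrast, $\ell_n(x)$ depends on the behavior of the whole DNN on the whole feature space.

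\section{When and How Fast the IB Functional Diverges}\label{sec:results}

\subsection{Infinite Precision: The Compression Term is the Entropy of a Trace}
The \emph{visible set} at $x$ is the smallest set of vertices that contains $O$ and all parents of each of its active neurons. The \emph{trace} $T(x)$ records the visible set, which of its neurons are active, and the values $a_v(x)$ at its inputs and inactive neurons. Thus $T(x)$ consists of a discrete label and some coordinates of $x$. For a fully connected DNN, let $r(x)=\min\{r_1(x),\dots,r_i(x)\}$.

\begin{thm}\label{thm:value}
For almost every $\theta$, we have $I(X;L)=H(T(X))$. If all activation functions are monotone, this holds for every $b$ and almost every $w$. For these parameters, in particular:
\begin{enumerate}
\item[(a)] If no activation function has a plateau value and every input has a path to $O$, then $I(X;L)=H(X)$.
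\item[(b)] In a fully connected ReLU network with atomless $\mu$, we have $I(X;L_i)=\infty$ if $\PP(r(X)\ge1)>0$, and $I(X;L_i)\le\log i$ otherwise.
\end{enumerate}
\end{thm}

The activation functions of~\cite[Th.~1]{AG} are strictly monotone, so that theorem is a special case of (a). The plateau condition in (a) is necessary. If $\sigma$ has a plateau value, a single neuron maps two given points to that value for a parameter set of positive measure.

\subsection{Finite Precision: The Compression Term is the Cost of the Best Schedule}

\begin{thm}\label{thm:main}
Consider any distribution $\mu$ and any DNN with Borel activation functions.
\begin{enumerate}
\item[(a)] For almost every $\theta$ and $\mu$-almost every $x$,
\[
\ell_n(x)=\varphi_n(x)+\mathcal O(\log n)\qquad(n\to\infty).
\]
\item[(b)] Let $R,B\ge1$, let the parameters be independent and uniform on $[-R,R]$, and suppose that $|a_v(X)|\le B$ almost surely for all $v\in V$. For each $n\ge0$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$ over $\theta$,
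\begin{equation}\label{eq:main}
\Big|I_n-\int\varphi_n\,d\mu\Big|\le C\log\frac{2+I_n}{\varepsilon}.
\end{equation}
The constant $C$ depends only on $|V|$, $R$, and $B$.
\end{enumerate}
\end{thm}

The bound~\eqref{eq:main} is uniform in the resolution, the input distribution, and the activation functions. It therefore remains informative however slowly $I_n$ diverges. A suitable $B$ exists for every $R$ if $X$ is bounded and the activation functions are locally bounded. In that case, $\varepsilon=n^{-2}$ and the Borel--Cantelli lemma give $I_n=\int\varphi_n\,d\mu+\mathcal O(\log n)$ for almost every $\theta$.

\subsection{Regular Activation Functions: The Cost is a Sum of Minimum Cuts}
Call $\sigma$ \emph{regular} if it has a finite nonzero derivative at almost every $t$ for which $\sigma(t)$ is not a plateau value. Both classes in~\cite{AG} are regular. So are ReLU, hard tanh, step functions, and all real analytic functions, including GELU and SiLU.

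An \emph{active path} at $x$ is a directed path from an input to $O$ all of whose neurons are active. For a set $S$ of inputs, let $\rho_x(S)$ be the least size of a set of neurons that meets every active path starting in $S$. Let $\kappa_x(S)$ be the largest number of vertex-disjoint active paths starting in $S$.

\begin{thm}\label{thm:cut}
Let $\mu$ be arbitrary and all activation functions regular. For almost every $\theta$ and $\mu$-almost every $x$,
\begin{equation}\label{eq:cut}
\ell_n(x)=\min_{k\in\{0,\dots,n\}^N}\Big\{\iota(x;k)+\sum_{s=1}^n\rho_x(\{j:k_j<s\})\Big\}+\mathcal O(\log n).
\end{equation}
\end{thm}

No dimension of $X$ is assumed to exist in~\eqref{eq:cut}. Under further assumptions, the leading term has a closed form.

\begin{cor}\label{cor:dim}
Let all activation functions be regular. The following hold for almost every $\theta$ with $I_0<\infty$.
\begin{enumerate}
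\item[(a)] If the DNN is fully connected and $d_X$ exists $\mu$-almost everywhere, then $d(L_i)=\E\min\{d_X(X),r(X)\}$.
\item[(b)] For any graph, if the inputs in a set $S_0$ have a joint density and all other inputs are constant, then $d(L)=\E\,\kappa_X(S_0)$.
\end{enumerate}
\end{cor}

\subsection{Three Examples: Why the Formulas Take This Form}

\emph{The logarithmic error occurs.} Let $\mu$ be the natural measure on the planar four-corner Cantor set, whose $j$-th generation $\mathcal K_j$ consists of $4^j$ squares of side $4^{-j}$. Let $L=w_1X_1+w_2X_2+b$, with parameters uniform on $[-1,1]$. On the support of $\mu$ we have $\iota(x;(k,k))=k+\mathcal O(1)$ uniformly, so $\varphi_n=n+\mathcal O(1)$. Nazarov, Peres, and Volberg~\cite{NPV} proved that the length of the projection of $\mathcal K_j$, averaged over directions, is $\mathcal O(j^{-p})$ for every $p<1/6$. Each projection is a union of intervals of length at least $4^{-j}$. For $n=2j$, the number of values of $[L]_n$ is therefore at most a constant times $2^n$ times the length of the projection in the direction of $w$. This direction has a bounded density, so $\E\,2^{I_n}=\mathcal O(2^nn^{-1/7})$. By Markov's inequality, $I_n\le n-\frac18\log n$ with probability tending to one. Hence the order $\log I_n$ in~\eqref{eq:main} cannot be lowered.

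\emph{A single cut does not suffice.} Let $(X_2,X_3)$ be uniform on $[0,1]^2$, and let $X_1$ interleave their binary digits. Take
\[
L=\big(\tanh(w_1X_1+b_1),\ \tanh(w_2X_2+w_3X_3+b_2)\big).
\]
Counting the digits fixed by a dyadic box gives $\iota(x;k)=\max\{k_2,k_1/2\}+\max\{k_3,k_1/2\}+\mathcal O(1)$. The sum of cuts is $2n-k_1-\min\{k_2,k_3\}$. We may thus take $k_3=k_2$ and minimize
\[
\max\{2k_2,k_1\}+2n-k_1-k_2\ \ge\ 2n-k_1/2\ \ge\ 3n/2 .
\]
Equality holds, up to rounding, for $k_1=n$ and $k_2=n/2$. So $d(L)=3/2$ for almost every $\theta$. Using the same set of inputs at every scale in~\eqref{eq:cut}, that is, taking $k\in\{0,n\}^3$, would give $2$.

\emph{Activity alone does not suffice without regularity.} Let $\sigma(t)=\lfloor t\rfloor+\sum_{j\ge1}t_j4^{-j}$, where $t_j$ are the binary digits of $t-\lfloor t\rfloor$. This function is strictly increasing, so its neurons are always active. Since $k$ digits of $\sigma(t)$ correspond to $k/2$ digits of $t$, its cost is $(k/2-m)_++\mathcal O(1)$. For a chain of $i$ such neurons and $X$ uniform on $[0,1]$, we minimize $k_0+\sum_{j=1}^i(k_j/2-k_{j-1})_+$ subject to $k_i\ge n$, where $k_0$ belongs to the input. Weighting the $j$-th summand by $2^{1-j}$ gives the lower bound $2^{-i}n$, and $k_{j-1}=\lceil k_j/2\rceil$ attains it up to a constant. Thus $d(L_i)=2^{-i}$ for almost every $\theta$, although $d_X=r=1$.

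\section{What Quantization and Noise Can Repair}\label{sec:noise}
Among the remedies proposed in~\cite{AG} are quantizing $L$, adding noise to $L$, and making the DNN stochastic. The first two have the same compression term up to a constant (cf.~\cite{GS}). Indeed, let $\eta$ be an independent standard Gaussian vector and let $\mathsf h$ denote differential entropy. Since $\lfloor 2^nL+\eta\rfloor-[L]_n-\lfloor\eta\rfloor\in\{0,1\}^{|O|}$ and $\mathsf h(S)\le H(\lfloor S\rfloor)$, we have
\[
I_n-H(\lfloor\eta\rfloor)-|O|\ \le\ I(X;L+2^{-n}\eta)\ \le\ I_n+H(\lfloor\eta\rfloor)+|O|-\mathsf h(\eta).
\]
The second term of~\eqref{eq:IB} is bounded, so our results also give the growth of the quantized and the noisy IB functional. For a ReLU network whose features have a density, the leading term of both counts disjoint active paths.

A stochastic DNN can be modeled by treating its noise variables as further inputs.

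\begin{cor}\label{cor:noise}
Let the input of a DNN with regular activation functions be $(X,\eta)$, where $X$ and $\eta$ are independent and have densities. Let $S_X$ and $S_\eta$ be the corresponding sets of inputs. For almost every $\theta$ with $H([L]_0)<\infty$,
\[
\lim_{n\to\infty}\frac{I(X;[L]_n)}n=\E\big[\kappa_{(X,\eta)}(S_X\cup S_\eta)-\kappa_{(X,\eta)}(S_\eta)\big].
\]
\end{cor}

Thus $I(X;L)$ can be finite only if the noise alone almost surely feeds a largest family of disjoint active paths. For instance, consider a fully connected tanh network. If it receives fewer scalar noise variables than the width of its narrowest layer (the feature layer included), then $I(X;L)=\infty$ for almost every $\theta$, wherever the noise enters.

\section{Discussion of Related Work}\label{sec:related}
The relevant literature falls into three groups: finiteness of the compression term, dimensions of images of measures, and information flow in networks.

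In the first group, Saxe et al.~\cite{Saxe} noted the divergence for continuously distributed representations, and~\cite{AG} proved the theorem from which we start. Goldfeld et al.~\cite{Goldfeld} pointed out that, for strictly monotone activation functions and almost all weights, the compression term is infinite for continuous features and equals $H(X)$ for discrete ones. Theorem~\ref{thm:value}(a) extends these observations. Adilova et al.\ carried the divergence over to binary dropout and gave conditions for finiteness under continuous dropout~\cite{AGF,APFG}. Corollary~\ref{cor:noise} concerns continuous noise that reaches too few paths. Activation patterns are used in~\cite{MK} to decompose the other term, $I(Y;L)$.

In the second group, Hunt and Kaloshin~\cite{HK} showed that almost every linear map preserves local dimension, up to the dimension of its range. Their result for correlation dimension underlies the proof in~\cite{AG}, which bounds $d(L)$ from below. For bi-Lipschitz activation functions, Corollary~\ref{cor:dim}(a) can be obtained by iterating~\cite{HK}, and we do not claim that case as new. Schulte and R\"ugamer~\cite{SR} showed that local dimension cannot increase along a Lipschitz DNN; Corollary~\ref{cor:dim}(a) gives the mean loss. Patel and Shwartz-Ziv~\cite{PS} proposed the expected Jacobian rank as a measure of compression. For one fully connected linear layer, the minimum in~\eqref{eq:cut} is a logarithmic form of the kernel behind the dimension profiles of Falconer and Howroyd~\cite{FH}. L\'opez and Moreira~\cite{LM} obtained a minimum over subsets of coordinates for projections of Cartesian products. Our second example shows that dependent coordinates require intermediate scales.

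In the third group, cut bounds are known for networks over finite alphabets whose coding functions can be chosen freely~\cite{ADT,RG}. In a DNN, only the affine parts vary. Our lower bound combines two familiar ideas: averaging collisions of pairs over the parameters, as in Kaufman's proof of the projection theorem~\cite{Kaufman}, and classifying a pair by the nodes that distinguish it, as in~\cite{ADT}. The uncrossing of cuts in Sec.~\ref{sec:p3} is also standard. We are not aware of an earlier matching pair of bounds for general graphs and input distributions, or for arbitrary activation functions.

\section{Concluding Remarks}
For generic parameters, the IB functional of a DNN without plateaus, in which every input reaches the representation, is finite exactly when $H(X)$ is. At finite resolution, and for any activation functions, no description of the representation is substantially shorter than the best neuron-by-neuron description.

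The results have three limitations. Each edge carries its own free weight, so weight sharing is not covered. Training may select parameters in the exceptional null set, and Theorems~\ref{thm:main} and~\ref{thm:cut} require generic biases as well as generic weights. Finally, our constants grow with the size of the DNN, so the bounds do not give numerical estimates for large networks at coarse resolution.

\section{Proof of Theorem~\ref{thm:value}}\label{sec:p1}
Fix $x,y\in\R^N$ and a neuron $v$. We claim that, for almost every $\theta$,
\begin{equation}\label{eq:back}
v\text{ active at }x\text{ and }a_v(x)=a_v(y)\quad\Longrightarrow\quad a_u(x)=a_u(y)\text{ for all }u\in\pa(v).
\end{equation}
Fix the parameters of all earlier neurons, and suppose that the two vectors of parent values differ. Then the linear map from the weights and bias of $v$ to $(z_v(x),z_v(y))$ is onto $\R^2$. The Borel set of pairs $(t,t')$ for which $\sigma_v(t)=\sigma_v(t')$ is not a plateau value has null sections. It is therefore null, and so is its preimage. This proves the claim. If $\sigma_v$ is monotone, the premise of~\eqref{eq:back} forces $z_v(x)=z_v(y)$. This confines the weights of $v$ to a hyperplane, so the claim then holds for each fixed $b$.

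By Fubini's theorem, for almost every parameter choice, \eqref{eq:back} holds for all $v$ and $(\mu\otimes\mu)$-almost all $(x,y)$. Take such a pair with $f(x)=f(y)$. The value of a neuron determines whether it is active. Induction in reverse topological order therefore shows that $x$ and $y$ have the same visible set and the same values on it, so $T(x)=T(y)$. Conversely, $T(x)$ determines $f(x)$, because the visible active neurons can be evaluated in topological order. Hence $\mu\{f=f(x)\}=\mu\{T=T(x)\}$ for $\mu$-almost every $x$, and $H(L)=H(T(X))$.

In (a), all inputs are visible, so $T(x)$ determines $x$. In (b), this is the case on $\{r\ge1\}$, where consequently $\mu\{T=T(x)\}=0$. On $\{r=0\}$, one of the $i$ layers vanishes, and its index determines $L_i$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:p2}
We first replace the biases by the pre-activations, which makes the neuron costs independent. We then bound $\ell_n$ from below by estimating collisions, and from above by counting values for a fixed schedule. The difficulty in the upper bound is that a Borel activation function may require arbitrarily large precisions that vary with $x$, so a union bound over all schedules is not available. Lemma~\ref{lem:round} resolves this by rounding precisions to quantiles.

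Fix $R,B\ge1$ and $n$. Under $\PP$, let the parameters be independent, uniform on $[-R,R]$, and independent of $X$. Let $\Omega$ be the event that $|a_v(X)|\le B$ for all $v\in V$; we do not assume that $\PP(\Omega)=1$. The letter $C$ denotes constants depending only on $|V|,R,B$. We write $|A|$ for the Lebesgue measure of $A\subseteq\R$ and $|h|$ for the sum of the entries of a vector $h$.

\subsection{A Change of Variables}
Put $Z_v=z_v(X)$ and $K=R+|V|RB$, so that $|Z_v|\le K$ on $\Omega$. Given $(X,w)$, each $Z_v$ is $b_v$ plus a function of earlier pre-activations. Thus $b$ and $Z$ determine each other, and $Z$ has conditional density at most $(2R)^{-|U|}$.

Under a second law $\PP^*$, let $X$ and $w$ be as before, let the $Z_v$ be uniform on $[-K,K]$, and let all these RVs be independent. Recover $b$ from $(X,w,Z)$. For every event $\mathcal E$,
\begin{equation}\label{eq:change}
\PP(\Omega\cap\mathcal E)\le(K/R)^{|U|}\,\PP^*(\mathcal E).
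\end{equation}
Note that $\varphi_n(X)$ is a function of $(X,Z)$ only.

A Borel function is approximately continuous almost everywhere. At such a point $t$ of $\sigma_v$, the cost $\gamma_v(t;m,k)$ is finite and tends to zero as $m\to\infty$. We only consider such points, and set $\gamma_v(t;\infty,k)=0$. For an integer $h\ge1$, the number
\[
M_v(t;k,h)=\min\{m\ge0:\gamma_v(t;m,k)\le h\}
\]
is finite and nondecreasing in $k$. Given pre-activations $(z_v)$ and positive integers $h=(h_v)_{v\in U}$, define an $n$-schedule $(k(h),m(h))$ in reverse topological order by
\begin{equation}\label{eq:rec}
k_v=\max\big(\{n\mathbf 1_{v\in O}\}\cup\{m_{v'}:v\in\pa(v')\}\big)\quad(v\in V),\qquad
m_v=M_v(z_v;k_v,h_v)\quad(v\in U).
\end{equation}

\subsection{The Lower Bound}
Write $\Delta_v=|a_v(y)-a_v(x)|$. Call $y$ \emph{close} to $x$ if $\Delta_v\le1$ on $V$, $|z_v(y)-z_v(x)|\le1$ on $U$, and $\Delta_v\le2^{-n}$ on $O$. Let $p(x)$ be the $\mu$-measure of the points close to $x$.

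\begin{lem}\label{lem:coll}
For $s\ge0$, we have $\E^*[p(X)\mid X,Z]\le C(1+s)^{|U|}2^{-s}$ almost surely on $\{\varphi_n(X)\ge s\}$.
\end{lem}

\begin{proof}
Fix $X=x$, $Z=z$, and a point $y$. Only $w$ is random, the values $a_v(x)$ are fixed, and
\begin{equation}\label{eq:diff}
z_v(y)=z_v+\sum_{u\in\pa(v)}w_{uv}\big(a_u(y)-a_u(x)\big).
\end{equation}
Define
\[
\delta_v=\max_{u\in\pa(v)}\Delta_u,\qquad\tau_v=\min\{1,R|V|\delta_v\},\qquad m_v^*=\lfloor-\log\tau_v\rfloor,
\]
with $m_v^*=\infty$ if $\delta_v=0$. These quantities depend only on the weights of earlier neurons. For a vector $h$ of positive integers, let $\mathcal E_h$ be the event that, for all $v\in U$,
\begin{equation}\label{eq:event}
\gamma_v(z_v;m_v^*,k_v(h))\ge h_v-1,\qquad|z_v(y)-z_v|\le1,\qquad\Delta_v\le2^{-k_v(h)}.
\end{equation}
The schedule $k(h)$ depends on neither $w$ nor $y$.

We claim that, given the weights of the earlier neurons, \eqref{eq:event} holds at $v$ with probability at most $4|V|2^{-h_v}$. The first condition is then already decided, and we may assume that it holds. If $\delta_v=0$, it forces $h_v=1$, and the claim is trivial. Otherwise, by~\eqref{eq:diff}, $z_v(y)$ has density at most $(2R\delta_v)^{-1}$ and lies within $R|V|\delta_v$ of $z_v$. The other two conditions therefore place it in the set
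\[
\{t:|t-z_v|\le2^{-m_v^*},\ |\sigma_v(t)-\sigma_v(z_v)|\le2^{-k_v(h)}\}.
\]
This set has measure at most $2^{1-m_v^*}2^{1-h_v}\le8R|V|\delta_v2^{-h_v}$, which proves the claim. Consequently, $\mathcal E_h$ has probability at most $C2^{-|h|}$.

Now suppose that $w$ makes $y$ close to $x$. Run~\eqref{eq:rec}, and at each neuron, once $k_v$ is known, choose
\[
h_v=\max\{1,\lceil\gamma_v(z_v;m_v^*,k_v)\rceil\}.
\]
Then the first condition in~\eqref{eq:event} holds, and $m_v\le m_v^*$. Every parent $u$ of $v$ satisfies $\Delta_u\le\delta_v\le\tau_v\le2^{-m_v}$. Together with closeness, this gives $\Delta_u\le2^{-k_u(h)}$ for all $u\in V$. So $\mathcal E_h$ occurs, and $y$ lies in the box defining $\iota(x;k(h))$.

The schedule~\eqref{eq:rec} shows that $\varphi_n(x)\le\iota(x;k(h))+|h|$ for every $h$. Summing over $h$ and integrating over $y$, we obtain
\[
\E^*[p(X)\mid X=x,Z=z]\le C\sum_h2^{-|h|-\iota(x;k(h))}\le C\sum_h2^{-\max\{|h|,s\}}\le C(1+s)^{|U|}2^{-s}.\qedhere
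\]
\end{proof}

For fixed $\theta$ with entries in $[-R,R]$, the integer parts of all $a_v$ and $z_v$ split $\{x:\max_v|a_v(x)|\le B\}$ into at most $C$ cells. If $x$ lies in the cell $F$ and in the level set $A$ of $[f]_n$, then $p(x)\ge\mu(F\cap A)$ and $2^{-\ell_n(x)}=\mu(A)$. Let $\lambda\ge0$. For each $F$, the sets $F\cap A$ with $\mu(F\cap A)<2^{-\lambda/2}\mu(A)$ have total mass at most $2^{-\lambda/2}$. Suppressing the argument $X$, we get
\[
\PP\big(\Omega,\ p<2^{-\ell_n-\lambda/2}\big)\le C2^{-\lambda/2}.
\]
For every integer $g\ge1$, inequality~\eqref{eq:change}, Markov's inequality, and Lemma~\ref{lem:coll} now give
\begin{align}
\PP(\Omega,\ \ell_n<g,\ \varphi_n\ge g+\lambda)
&\le C2^{-\lambda/2}+C\,\PP^*\big(\varphi_n\ge g+\lambda,\ p\ge2^{-g-\lambda/2}\big)\notag\\
&\le C(1+g+\lambda)^{|U|}2^{-\lambda/2}\le Cg^{|U|}2^{-\lambda/4}.\label{eq:lower}
\end{align}

\subsection{The Upper Bound}
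A \emph{budget} is a vector $h=(h_0,(h_v)_{v\in U})$ of positive numbers. A schedule \emph{meets} it at $x$ if $\iota(x;k)\le h_0$ and $\gamma_v(z_v(x);m_v,k_v)\le h_v$ for all $v\in U$.

\begin{lem}\label{lem:count}
Fix $\theta$ with entries in $[-R,R]$, an $n$-schedule, and a budget $h$. On the set $F$ of points at which the schedule meets $h$, the map $[f]_n$ takes at most $C2^{|h|}$ values. Hence $\mu(F\cap\{\ell_n\ge s\})\le C2^{|h|-s}$ for every $s$.
\end{lem}

\begin{proof}
We count the tuples $([a_v(x)]_{k_v})_{v\in V}$ with $x\in F$; they determine $[f(x)]_n$. The input entries specify a dyadic box. If this box meets $F$, then together with its $3^N-1$ neighbors it has mass at least $2^{-h_0}$. There are at most $3^N2^{h_0}$ such boxes.

Next, fix all entries preceding a neuron $v$. Since $k_u\ge m_v$ for its parents, $z_v(x)$ is confined to an interval of length $R|V|2^{-m_v}$. Enlarge this interval by $2^{-m_v}$ on each side and call the result $Q$. Every value $q$ that the entry of $v$ takes on $F$, given the preceding entries, satisfies
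\[
\big|\{t\in Q:[\sigma_v(t)]_{k_v}\in\{q-1,q,q+1\}\}\big|\ge2^{1-m_v-h_v}.
\]
Each $t$ is counted for at most three $q$. So there are at most $\frac32(R|V|+2)2^{h_v}$ such values. Multiplying the bounds gives the count. Each level set of $[f]_n$ on which $\ell_n\ge s$ has mass at most $2^{-s}$, which gives the last assertion.
\end{proof}

The next lemma substitutes for monotonicity of $\gamma_v$ in $m$.

\begin{lem}\label{lem:max}
For integers $m,k\ge0$ and $h\ge1$, and for $\lambda\ge0$,
\[
\PP^*\big(M_v(Z_v;k,h)\le m,\ \gamma_v(Z_v;m,k)>h+\lambda\big)\le36\cdot2^{-\lambda}.
\]
\end{lem}

\begin{proof}
Call $t\in[-K,K]$ bad if the event holds for $Z_v=t$. Let $A_q=\{t\in[-K-1,K+1]:[\sigma_v(t)]_k=q\}$ and $A_q^+=A_{q-1}\cup A_q\cup A_{q+1}$. Consider the dyadic intervals $Q$ of length $2^{-m}$ that contain a bad point $t\in A_q$.

By the first condition, each such $Q$ lies in an interval centered at $t$ of which $A_q^+$ occupies a fraction at least $2^{-h}$. By the finite Vitali covering lemma, the intervals $Q$ have total length at most $3\cdot2^h|A_q^+|$. Every $t'\in Q\cap A_q$ satisfies $|t'-t|\le2^{-m}$ and $|\sigma_v(t')-\sigma_v(t)|\le2^{-k}$. The second condition thus gives $|Q\cap A_q|\le2^{1-h-\lambda}|Q|$. So the bad points of $A_q$ have measure at most $6\cdot2^{-\lambda}|A_q^+|$. Now sum over $q$, use $\sum_q|A_q^+|=3(2K+2)$, and divide by $2K$.
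\end{proof}

\begin{lem}\label{lem:round}
For every integer budget $h$ and every integer $J\ge2$, there is a nonrandom list of at most $J^{|U|}$ $n$-schedules with the following property. Outside an event of $\PP^*$-probability at most $37|U|/J$, if some $n$-schedule meets $h$ at $X$, then a listed schedule meets $(h_0,(h_v+2\log J)_{v\in U})$ at $X$.
\end{lem}

\begin{proof}
Fix $v$ and $k$, and consider the integer-valued RV $M=M_v(Z_v;k,h_v)$. Define its quantiles
\[
q_i=\min\{q:\PP^*(M\le q)\ge i/J\}\quad(1\le i<J),\qquad q_0=-1,\qquad q_J=\infty.
\]
Let $\widehat M$ be the smallest $q_i$ that is at least $M$. For every $t\in\{-1,0,1,\dots\}\cup\{\infty\}$,
\begin{equation}\label{eq:quant}
\PP^*\big(M\le t,\text{ and }\widehat M>t\text{ or }\widehat M=\infty\big)\le1/J.
\end{equation}
To see this, let $i<J$ be the largest index with $q_i\le t$. The event implies $q_i<M<q_{i+1}$, while $\PP^*(M<q_{i+1})\le(i+1)/J$ and $\PP^*(M\le q_i)\ge i/J$.

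For $0\le j\le|U|$, let run $j$ be the recursion~\eqref{eq:rec} with $z=Z$, using $\widehat M$ in place of $M$ at the first $j$ neurons processed. The quantiles used at $v$ are those belonging to the current value of $k_v$. A run stops and fails if it produces $\infty$. Otherwise it produces an $n$-schedule, and it succeeds if $\iota(X;k)\le h_0$.

Suppose that a schedule $(k',m')$ meets $h$. Since $M_v$ is nondecreasing in $k$, reverse induction shows that run $0$ produces $k\le k'$ and $m\le m'$. Hence run $0$ succeeds.

Runs $j-1$ and $j$ use the same rule everywhere except at one neuron $v$. Condition on $X$ and on all $Z_u$ with $u\ne v$, which leaves the distribution of $Z_v$ unchanged. The part of the run before $v$ is now fixed. If it has not stopped, $k_v$ is fixed too. All remaining steps are fixed nondecreasing functions of $m_v$, and so is the final value of $\iota$. The finite values of $m_v$ leading to success are therefore those at most some fixed threshold $t$. By~\eqref{eq:quant}, the probability that run $j-1$ succeeds and run $j$ fails is at most $1/J$. So the probability that run $0$ succeeds and run $|U|$ fails is at most $|U|/J$.

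In run $|U|$, once $k_v$ is known, a finite $m_v$ is one of at most $J-1$ nonrandom numbers. This run has at most $J^{|U|}$ possible schedules, and these form our list. Moreover, whether the run reaches $v$, and the value of $k_v$ if it does, are independent of $Z_v$. We also have $m_v\ge M_v(Z_v;k_v,h_v)$. Applying Lemma~\ref{lem:max} to each possible $m_v$ shows that $\gamma_v(Z_v;m_v,k_v)>h_v+2\log J$ with probability at most $36(J-1)/J^2$. A union bound over $v$ completes the proof.
\end{proof}

Let $g\ge1$ be an integer. If $\varphi_n<g$, then some schedule meets an integer budget with $|h|\le g+|U|+1$. There are at most $Cg^{|U|+1}$ such budgets. For each of them, apply Lemma~\ref{lem:round} and~\eqref{eq:change}, and then apply Lemma~\ref{lem:count} under $\PP$ to each listed schedule. This gives
\[
\PP(\Omega,\ \varphi_n<g,\ \ell_n\ge g+\lambda)\le Cg^{|U|+1}\big(J^{-1}+J^{3|U|}2^{-\lambda}\big).
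\]
With $c=3|U|+1\ge4$ and $J=\lfloor2^{\lambda/c}\rfloor+1$, we obtain
\begin{equation}\label{eq:upper}
\PP(\Omega,\ \varphi_n<g,\ \ell_n\ge g+\lambda)\le Cg^{|U|+1}2^{-\lambda/c}.
\end{equation}

\subsection{Combining the Bounds}
Put $c'=c(|U|+3)$ and $D_n=\big(|\ell_n-\varphi_n|-1-c'\log(1+\ell_n)\big)_+$. Here $\ell_n$ is almost surely finite. If $D_n>\lambda$, then $g=\lfloor\min\{\ell_n,\varphi_n\}\rfloor+1$ satisfies
\[
\min\{\ell_n,\varphi_n\}<g,\qquad\max\{\ell_n,\varphi_n\}\ge g+\lambda+c'\log g.
\]
Use~\eqref{eq:lower} and~\eqref{eq:upper} with $\lambda+c'\log g$ in place of $\lambda$, and sum over $g$. This yields
\begin{equation}\label{eq:tail}
\PP(\Omega,\ D_n>\lambda)\le C\sum_{g\ge1}g^{-2}2^{-\lambda/c}\le C2^{-\lambda/c}.
\end{equation}

For (a), take $\lambda=2c\log n$. On $\Omega$, the RV $[L]_n$ takes at most $C2^{n|O|}$ values, so $\PP(\Omega,\ \ell_n\ge(|O|+1)n)\le C2^{-n}$. By the Borel--Cantelli lemma, $|\ell_n-\varphi_n|=\mathcal O(\log n)$ almost surely on $\Omega$. Let $B$ and $R$ range over the positive integers and apply Fubini's theorem.

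For (b), we have $\PP(\Omega)=1$, so~\eqref{eq:tail} gives $\E\,2^{D_n/(2c)}\le C$. By Jensen's and Markov's inequalities, $\int D_n\,d\mu\le2c\log(C/\varepsilon)$ with probability at least $1-\varepsilon$ over $\theta$. Since $\int\log(1+\ell_n)\,d\mu\le\log(1+I_n)$, inequality~\eqref{eq:main} follows. \qed

\section{Proofs of Theorem~\ref{thm:cut} and the Corollaries}\label{sec:p3}
We first evaluate the neuron costs and then solve the resulting combinatorial problem.

\begin{lem}\label{lem:reg}
Let $\sigma_v$ be regular. For almost every $t$, uniformly in $m$ and $k$, the cost $\gamma_v(t;m,k)$ is $\mathcal O(1)$ if $\sigma_v(t)$ is a plateau value, and is $(k-m)_++\mathcal O(1)$ otherwise. The constants may depend on $t$.
\end{lem}

\begin{proof}
We drop the index $v$. Almost every point of each of the countably many plateau level sets is a density point of that set. At such a point, $\PP(\sigma(t+2^{-m}\Xi)=\sigma(t))$ is positive for every $m$ and tends to one. This proves the first case.

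Now let $\sigma'(t)$ be finite and nonzero. There is $c_t\in(0,1]$ such that, for all $k\ge0$, $|t'-t|\le c_t2^{-k}$ implies $|\sigma(t')-\sigma(t)|\le2^{-k}$. Thus $2^{-\gamma}\ge\min\{1,c_t2^{m-k}\}$.

For the converse, let $\nu_j$ be the image under $\sigma$ of Lebesgue measure on $[-j,j]$. By the differentiation theorem for finite measures, there is a Lebesgue null set $\mathcal N$ such that $\sup_{s>0}\nu_j([a-s,a+s])/s<\infty$ for all $j$ and all $a\notin\mathcal N$. The set where $\sigma'$ is finite and nonzero is covered by the sets
\[
\{t:|\sigma(t')-\sigma(t)|\ge|t'-t|/i\text{ whenever }|t'-t|\le1/i\},\qquad i=1,2,\dots
\]
On the intersection of the $i$-th set with an interval of length $1/i$, the function $\sigma$ has a Lipschitz inverse. Hence $\sigma(t)\notin\mathcal N$ for almost every $t$ under consideration. Taking $j\ge|t|+1$ gives $2^{-\gamma}\le\min\{1,C_t2^{m-k}\}$.
\end{proof}

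\begin{proof}[Proof of Theorem~\ref{thm:cut}]
For fixed $x$, each $z_v(x)$ is $b_v$ plus a function of the other parameters. By Fubini's theorem, Lemma~\ref{lem:reg} applies at all $z_v(x)$ for almost every $\theta$ and $\mu$-almost every $x$. Up to an error bounded in $n$, we may therefore replace $\varphi_n(x)$ by
\begin{equation}\label{eq:simple}
\inf_{n\text{-schedules}}\Big\{\iota(x;k)+\sum_{v\text{ active}}(k_v-m_v)_+\Big\}.
\end{equation}
By Theorem~\ref{thm:main}(a), it suffices to show that~\eqref{eq:simple} equals the minimum in~\eqref{eq:cut}. Write $S_s=\{j\le N:k_j<s\}$.

Take a schedule and $1\le s\le n$. On an active path starting in $S_s$, the first vertex $v$ with $k_v\ge s$ is an active neuron with $m_v<s\le k_v$. So at least $\rho_x(S_s)$ active neurons satisfy $m_v<s\le k_v$. Summing over $s$ bounds the sum in~\eqref{eq:simple} from below by $\sum_s\rho_x(S_s)$. Lowering input precisions above $n$ to $n$ preserves the sets $S_s$ and does not increase $\iota$. This proves one inequality.

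For the other, fix $k\in\{0,\dots,n\}^N$. For $D\subseteq V$, let $e(D)$ be the number of active neurons in $D$ that have a parent outside $D$. The function $e$ is submodular, being a sum of the submodular functions $\mathbf 1\{v\in D\}-\mathbf 1\{\{v\}\cup\pa(v)\subseteq D\}$. We have
\begin{equation}\label{eq:mincut}
\rho_x(S)=\min\{e(D):O\subseteq D\subseteq V\setminus S\}.
\end{equation}
Indeed, the first vertex in $D$ on an active path from $S$ is counted by $e(D)$, which gives ``$\le$''. For ``$\ge$'', take a smallest set of neurons meeting these paths. Let $V\setminus D$ consist of $S$ and all vertices reachable from $S$ by paths whose neurons are active and outside this set. Then $D$ is admissible, and every neuron counted by $e(D)$ belongs to the set.

Since $S_1\subseteq\dots\subseteq S_n$, we can choose minimizers $D_1\supseteq\dots\supseteq D_n$ in~\eqref{eq:mincut}. To see this, let $D_{s-1}$ be chosen and let $D$ be optimal for $S_s$. Then $D\cup D_{s-1}$ is admissible for $S_{s-1}$, so
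\[
e(D\cap D_{s-1})\le e(D)+e(D_{s-1})-e(D\cup D_{s-1})\le e(D),
\]
and we take $D_s=D\cap D_{s-1}$. Now put $k_v'=\#\{s:v\in D_s\}$ and $m_v'=\min_{u\in\pa(v)}k_u'$. This is an $n$-schedule with $k_j'\le k_j$ at the inputs. An active neuron is counted by $e(D_s)$ exactly when $m_v'<s\le k_v'$. The cost of this schedule in~\eqref{eq:simple} is therefore at most $\iota(x;k)+\sum_s\rho_x(S_s)$.
\end{proof}

To pass from pointwise limits to information dimensions, here and in the examples, we use the following observation.

\begin{lem}\label{lem:ui}
If $I_0<\infty$ and $\ell_n/n$ converges $\mu$-almost everywhere, then $I_n/n$ converges to the mean of the limit.
\end{lem}

\begin{proof}
Each unit cube contains $2^{n|O|}$ quantization cells, so $W_n=2^{\ell_n-\ell_0-n|O|}$ has mean at most one. Since $\ell_n\le n|O|+\ell_0+W_n$, the RV $(\ell_n/n-|O|)_+$ tends to zero in mean. Apply bounded convergence to $\min\{\ell_n/n,|O|\}$.
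\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
(a) For nonempty $S$, we have $\rho_x(S)=r(x)$. Indeed, the active neurons of any one layer meet all active paths, while removing fewer than $r(x)$ neurons leaves an active neuron in each layer. The sum in~\eqref{eq:cut} is thus $(n-\min_jk_j)r(x)$, and we may take all $k_j$ equal. This gives
\[
\ell_n(x)=\min_{0\le k\le n}\big\{\iota(x;(k,\dots,k))+(n-k)r(x)\big\}+\mathcal O(\log n).
\]
As $\iota(x;(k,\dots,k))=k\,d_X(x)+o(k)$, we get $\ell_n(x)/n\to\min\{d_X(x),r(x)\}$. Apply Lemma~\ref{lem:ui}.

(b) Let $\|k\|=\sum_{j\in S_0}k_j$. Let $g$ be the density of the inputs in $S_0$, and let $g_k(x)$ be its average over the box with half-sides $2^{-k_j}$ around $x$. Then $\iota(x;k)=\|k\|-|S_0|-\log g_k(x)$. For every positive integer $B$,
\[
\E\frac{g_k(X)}{g(X)}\le\int g_k=1,\qquad
\E\big[2^{\iota(X;k)-\|k\|}\mathbf 1\{\|X\|_\infty\le B\}\big]\le(2B+1)^{|S_0|}.
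\]
The second inequality holds because the box around $x$ contains the dyadic box of $x$, and at most $(2B+1)^{|S_0|}2^{\|k\|}$ dyadic boxes are involved. Apply Markov's inequality at level $n^{N+2}$, a union bound over $k\in\{0,\dots,n\}^N$, and the Borel--Cantelli lemma. Almost surely, $\iota(X;k)=\|k\|+\mathcal O(\log n)$ uniformly in these $k$.

We may take $k_j=n$ outside $S_0$. Since $\|k\|=\sum_{s=1}^n|S_0\setminus S_s|$, formula~\eqref{eq:cut} becomes
\[
\ell_n(x)=n\min_{S\subseteq S_0}\{|S_0\setminus S|+\rho_x(S)\}+\mathcal O(\log n).
\]
The minimum is the least size of a set of vertices, inputs included, that meets every active path from $S_0$. By Menger's theorem it equals $\kappa_x(S_0)$. Apply Lemma~\ref{lem:ui}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Write $I(X;[L]_n)=H([L]_n)-H([L]_n\mid X)$. Corollary~\ref{cor:dim}(b) gives the limit for the first term. For the second, apply the pointwise statement in its proof to the input $(x,\eta)$ for each fixed $x$. By Fubini's theorem, for almost every $\theta$, the conditional version of $\ell_n/n$ converges almost surely to $\kappa_{(X,\eta)}(S_\eta)$. The proof of Lemma~\ref{lem:ui} applies to this conditional version because $H([L]_0\mid X)<\infty$.
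\end{proof}

\end{document}
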